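# Charging and rate control for strategic users: an exact optimum when shares are small

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly showed that a network carrying elastic traffic can reach a system optimum while each user chooses the charge it pays, provided that users ignore their effect on prices. This paper obtains the same optimum when users anticipate that effect. As in the game of Johari and Tsitsiklis, a user chooses a charge for each resource and pays exactly that charge. We divide each resource by a new rule, built from the Bessel function $J_0$. A pure Nash equilibrium exists for every network and all elastic utilities. If some optimal flow gives no user more than $1/40$ of any heavily loaded resource, then every pure equilibrium is exactly optimal, and each user pays between 94% and 100% of its price-taking charge. Without this condition, every pure equilibrium achieves at least $4/5$ of the optimal aggregate utility.

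## 1 Introduction

The main theorem of Kelly [5, Theorem 2, as corrected by Johari and Kelly] combines two properties: users decide what they pay, and equilibrium rates maximize aggregate utility. It assumes that users treat prices as fixed. The purpose of this paper is to keep both properties without that assumption, in finite networks where no user needs a large share of a congested resource.

Section 2 sets out the model, and the game of Johari and Tsitsiklis [3] in which users itemize their charges by resource. They proved that dividing each resource in proportion to charges guarantees $3/4$ of the optimum, and that this constant is tight for that rule. Full efficiency is known to be attainable if the network calculates payments from the users' messages: see Maheswaran and Başar [6], Yang and Hajek [13], Johari and Tsitsiklis [4], and Sinha and Anastasopoulos [10]. Caragiannis, Fotakis and Skoulakis [2] approach full efficiency on one resource with a uniform price. In all of these efficient or nearly efficient schemes, a user's payment depends on what the others do.

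Section 3 explains the difficulty that arises when users fix their own payments. The closest earlier work is that of Sanghavi and Hajek [9]. For one resource and two users they found the best worst-case efficiency of such a scheme to be $7/8$, and they gave numerical evidence that their rule does almost as well with more users. Exact optimality therefore needs some restriction. We show that a fixed bound on optimal shares is enough, with no passage to a large-market limit and no symmetry among users.

The rule is constructed in Section 4 from two ingredients. One is a race between random clocks; the rule of [9] is such a race with uniformly distributed clocks. The other is Kluyver's integral for a planar random walk [12, §13.48]. Section 5 states and proves the theorem.

## 2 The model

We use the network model of [5]. There are finite sets $J$ of resources, $R$ of routes and $S$ of users. Resource $j$ has capacity $C_j>0$. A route is a non-empty set of resources, and the users partition the routes into non-empty sets. The $0$–$1$ matrices $A$ and $H$ record whether $j\in r$ and whether $r\in s$, respectively. The utility $U_s$ is continuous, increasing and strictly concave on $[0,\infty)$, and is normalized so that $U_s(0)=0$. Optimal rates $x$ and flows $y$ solve the following problem.

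*SYSTEM*$(U,H,A,C)$:

$$\text{maximize }\sum_s U_s(x_s)\quad\text{subject to }Hy=x,\ Ay\le C\quad\text{over }x,y\ge0 .$$

The optimal $x$ is unique. Call a feasible flow pattern $y$ *dispersed* if, at each resource $j$, at least one of the following holds:

- the total flow through $j$ is at most $4C_j/5$;
- each user's flow through $j$ is at most $C_j/40$.

An *allocation rule* $\sigma$ takes a non-zero vector of charges, one for each user, to a vector of non-negative shares with sum at most one. Let $\bar\sigma$ be the supremum of the shares it can give.

The rule defines a game. At each resource $j$, user $s$ chooses a charge $m_{sj}\ge0$ and a request $q_{sj}\in[0,\bar\sigma]$. If $m_j=(m_{sj},s\in S)$ is non-zero, the user receives the share $z_{sj}=\sigma_s(m_j)$. If $m_j=0$, the requests are granted when their sum is at most one, and otherwise all shares are zero. Requests are the device used in [3] to allocate resources for which nobody pays.

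The user's rate $x_s$ is the largest it can send over its routes within the capacities $C_jz_{sj}$. Write $V_s(z_s)=U_s(x_s)$, where $z_s=(z_{sj},j\in J)$. Since $x_s$ is the value of a linear program, $V_s$ is continuous, concave and non-decreasing on the non-negative orthant. Given the choices of the others, user $s$ faces the following problem.

*USER*$_s\{U_s;\sigma\}$:

$$\text{maximize }V_s(z_s)-\sum_j m_{sj}\quad\text{over }m_{sj}\ge0,\ q_{sj}\in[0,\bar\sigma],\ j\in J .$$

An *equilibrium* is a choice of charges and requests that solves all these problems at once, that is, a pure Nash equilibrium.

## 3 An example: a single resource

In this section and the next there is one resource, of unit capacity, and $m=(m_s,s\in S)$. Put $M=\sum_t m_t$ and $M_{-s}=M-m_s$. A prime on the share of user $s$ denotes the derivative with respect to $m_s$.

Suppose for this example that utilities are differentiable. A user who pays a positive charge equates its marginal utility to its marginal price, $1/\sigma_s'$. Under proportional division this price is $M/(1-\sigma_s)$. An equilibrium is therefore not optimal if two users have different positive shares, however small those shares may be.

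With two users a change of rule does not remove the difficulty. Suppose that $\sigma_s$ is concave in $m_s$ and depends only on the ratio $\rho=m_1/m_2$, and put $f(\rho)=\sigma_1(\rho,1)$. Suppose that, for each $z$ in some interval, the split $(z,1-z)$ is both optimal and an equilibrium outcome with positive charges, for some utilities. The function $f$ is concave and bounded, so it increases strictly until it becomes constant. Hence these equilibria cover an open interval of ratios, on which $\sigma_2=1-f$. Choose $\rho\ne1$ in this interval at which $f$ is differentiable. The first-order conditions are

$$U_1'\,f'(\rho)=m_2,\qquad U_2'\,\rho f'(\rho)=m_2 .$$

Thus $U_1'\ne U_2'$, contradicting optimality. For rules of this kind, a bound on optimal shares that exceeds $1/2$ cannot ensure an optimal equilibrium with positive charges.

For many users we seek shares that sum to one and have equal derivatives $\sigma_s'$. Consider shares of the form

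$$\int_0^\infty -m_sB'(um_s)\prod_{t\ne s}B(um_t)\,du .$$

Formally these sum to one if $B(0)=1$ and $B(\infty)=0$. Their derivatives are all equal if

$$(vB'(v))'=-B(v). \tag{1}$$

A solution is

$$B(v)=J_0(2\sqrt v)=\sum_{k\ge0}\frac{(-v)^k}{(k!)^2}.$$

Because $B$ oscillates, these shares need not be concave in the user's own charge. We shall use them when all charges are small relative to their total, and use a truncated version otherwise.

## 4 An alternative allocation rule

We first collect some properties of $B$. We have $B^{(k)}(v)=(-1)^kv^{-k/2}J_k(2\sqrt v)$, and $|J_k(x)|\le (x/2)^k/k!$ for $x\ge0$ [12, §3.31]. Hence $|B|\le1$, $|B'|\le1$ and $|B''|\le1/2$ on $[0,\infty)$, and so

$$1-v\le B(v)\le(1-v/2)^2,\qquad -B'(v)\ge1-v/2 . \tag{2}$$

Next, $B(v)=\prod_k(1-v/v_k)$, where the zeros $v_k$ are positive and $\sum_k1/v_k=1$ [12, §15.41]. The first zero is $\zeta=1.4457\ldots$. It follows that on $[0,\zeta]$ the function $B$ is decreasing, convex, log-concave and at most $e^{-v}$.

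Finally, $|J_0(x)|\le(2/\pi x)^{1/2}$ for $x>0$ [11, Theorem 7.31.2], so $|B(v)|\le(\pi^2v)^{-1/4}$. Using this for $v\ge\zeta$, and the bound $e^{-v}$ for $v\le\zeta$, we obtain

$$|B(v)|\le(1+4v)^{-1/4},\qquad v\ge0. \tag{3}$$

Let $\bar B$ equal $B$ on $[0,\zeta]$ and zero beyond. Let $T_s$, $s\in S$, be independent random variables with $\Pr(T_s>v)=\bar B(v)$. For $m\neq0$ let $Q_s(m)$ be the probability that $T_s/m_s$ is the least of the ratios $T_t/m_t$, with $T_t/0=\infty$. Ties for the least ratio have probability zero, so $Q$ is continuous and $\sum_sQ_s=1$. Define

$$\bar\phi(m)=\int_0^\infty\prod_t\bar B(um_t)\,du .$$

**Lemma 1** *Suppose $M_{-s}>0$. As a function of $m_s$, the share $Q_s$ is concave and continuously differentiable, and increases from $0$ to the limit $1$. Its derivative is $Q_s'=(1-\delta_s)\bar\phi>0$, where $\delta_s=0$ unless $m_s$ is the unique largest charge. If $m_s$ is a largest charge, then*

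$$Q_s\ge m_s/M,\qquad 0\le\delta_s\le e^{-M_{-s}/m_s},\qquad(1-Q_s)\delta_s\le0.186 .$$

*Proof.* We have $Q_s=1-\mathrm E\,\bar B(m_s\min_{t\ne s}T_t/m_t)$. This gives the limits and, since $\bar B$ is convex, the concavity.

Let $\beta=\int_0^\zeta B=\mathrm E\,T_s$. Equation (1), integration by parts and (2) give

$$\beta=-\zeta B'(\zeta),\qquad\int_0^\zeta vB(v)\,dv=(\zeta-1)\beta,\qquad\beta\le2/3. \tag{4}$$

Write $\bar\psi(u)=\prod_{t\ne s}\bar B(um_t)$, so that

$$Q_s=\int_0^{\zeta/m_s}-m_sB'(um_s)\bar\psi(u)\,du .$$

Differentiating, with (1) and (4), we find

$$Q_s'=\bar\phi-(\beta/m_s)\,\bar\psi(\zeta/m_s).$$

The last term is absent when $m_s\le\max_{t\ne s}m_t$, including when $m_s=0$, because $\bar\psi$ vanishes from $\zeta/\max_{t\ne s}m_t$ onwards.

Now let $m_s$ be a largest charge, and rescale so that $m_s=1$. Log-concavity gives $B(um_t)\ge B(u)^{m_t}$ for $u<\zeta$. Hence

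$$Q_s\ge\int_0^\zeta-B'B^{M_{-s}}=1/M.$$

If $\bar\psi(\zeta)=0$ then $\delta_s=0$. Otherwise write $\bar\psi(\zeta)=e^{-\zeta h}$, where $h\ge M_{-s}$ because $\bar B(v)\le e^{-v}$. By log-concavity, $\bar\psi(u)\ge e^{-hu}$ on $[0,\zeta]$. Jensen's inequality and (4) now give

$$Q_s=\mathrm E\,\bar\psi(T_s)\ge e^{-2h/3},\qquad\bar\phi=\int_0^\zeta B\bar\psi\ge\beta e^{-(\zeta-1)h}.$$

Thus $\delta_s=\beta e^{-\zeta h}/\bar\phi\le e^{-h}$, and

$$(1-Q_s)\delta_s\le\max_{0\le w\le1}(1-w)w^{3/2}=\tfrac25\left(\tfrac35\right)^{3/2}<0.186 .\qquad\square$$

Under $Q$, then, all users but one have the same marginal price. The untruncated integral removes the exception. Say that $m$ is *$s$-balanced* if $M_{-s}>0$ and $m_t\le M_{-s}/32$ for every $t$, including $t=s$. For such $m$ define

$$P_s(m)=\int_0^\infty-m_sB'(um_s)\prod_{t\ne s}B(um_t)\,du,\qquad\phi(m)=\int_0^\infty\prod_tB(um_t)\,du .$$

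Fix $\epsilon=2\times10^{-6}$.

**Lemma 2** *If $m$ is $s$-balanced, then $P_s'=\phi$, $P_s''<0$, and*

$$0.941\le M_{-s}Q_s'\le1,\qquad|P_s'-Q_s'|\le\epsilon Q_s',\qquad|P_s-Q_s|\le\epsilon Q_s .$$

*If $m$ is $s$-balanced for every $s$, then $\sum_sP_s=1$.*

*Proof.* Rescale so that $M_{-s}=1$, and put $\psi(u)=\prod_{t\ne s}B(um_t)$. Since $32m_t\le1$, Bernoulli's inequality gives $1+4um_t\ge(1+u/8)^{32m_t}$. For $u\le32$ it also gives $1-um_t\ge(1-u/32)^{32m_t}$. By (3) and (2), therefore,

$$|\psi(u)|\le(1+u/8)^{-8}\quad(u\ge0),\qquad\psi(u)\ge(1-u/32)^{32}\quad(u\le32).$$

The first bound shows that $P_s$ is continuous on its domain, and allows two differentiations under the integral. Equation (1) gives $P_s'=\phi$. For $u\le32$, both $B(um_s)$ and $-B'(um_s)$ are at least $1-u/32$. Hence

$$\begin{aligned}-P_s''&=\int_0^\infty-uB'(um_s)\psi(u)\,du\\&\ge\int_0^{32}u(1-u/32)^{33}du-\int_{32}^\infty u(1+u/8)^{-8}du\\&\ge\frac{32^2}{34\cdot35}-\frac{64}{6\cdot5^6}>0 .\end{aligned}$$

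Similarly $\bar\phi\ge\int_0^{32}(1-u/32)^{33}du=16/17$, while $\bar\phi\le\int_0^\infty e^{-u}du=1$. Lemma 1 gives $\delta_s\le e^{-32}$, and so $0.941\le Q_s'\le1$.

The integrands of $\phi$ and $\bar\phi$ agree up to $u=\zeta/\max_tm_t\ge32\zeta$, after which the latter vanishes. Thus

$$|\phi-\bar\phi|\le\int_{32\zeta}^\infty(1+u/8)^{-8}du=\tfrac87(1+4\zeta)^{-7}<1.8\times10^{-6}.$$

It follows that $|P_s'-Q_s'|\le1.8\times10^{-6}+e^{-32}\le\epsilon Q_s'$. Lowering $m_s$ preserves $s$-balance, so integration from $m_s=0$ gives the bound on $P_s-Q_s$.

Finally, the integrands of the $P_s$ sum to $-\frac{d}{du}\prod_tB(um_t)$, whose integral is one. $\square$

By Kluyver's formula, $P_s$ is the probability that a planar walk, with independent uniform directions and step lengths $\sqrt{m_t}$, $t\ne s$, ends within distance $\sqrt{m_s}$ of its start. The identity $\sum_sP_s=1$ is a form of Rayleigh's theorem on such walks; see Bernardi [1].

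We now join the two rules. Let $\chi$ equal $1$ on $[0,1/33]$, equal $0$ on $[1/32,\infty)$, and be linear in between. Put

$$F_s=\begin{cases}Q_s+\chi\big(\max_{t\ne s}m_t/M_{-s}\big)\,(P_s-Q_s)&\text{if $m$ is $s$-balanced,}\\Q_s&\text{otherwise.}\end{cases}$$

Note that the argument of $\chi$ does not involve $m_s$. With $\gamma=1/100$, the allocation rule is

$$\sigma_s=\min\{F_s,G_s\},\qquad\text{where }G_s=(1-\gamma)Q_s+\gamma/36. \tag{5}$$

It treats users symmetrically and depends only on ratios of charges. The term $G_s$ raises the marginal price of a large user by enough to outweigh the small errors made in passing from $P$ to $Q$.

We record three consequences of the definition:

$$|F_s-Q_s|\le\epsilon Q_s; \tag{6}$$

$$Q_s\ge1/34\ \Longrightarrow\ G_s\le Q_s-8\epsilon<F_s; \tag{7}$$

$$\max_tm_t\le M/34\ \Longrightarrow\ m\text{ is $s$-balanced and }F_s=P_s\text{ for all }s. \tag{8}$$

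Here (7) uses $\gamma(1/34-1/36)>8\epsilon$, and (8) uses $m_t/M_{-s}\le1/33$.

**Lemma 3** *Equation (5) defines an allocation rule, continuous on $m\ne0$, with $\bar\sigma=1-\gamma+\gamma/36$. If $m_s>0=M_{-s}$, then $\sigma_s=\bar\sigma$. If $M_{-s}>0$, then $\sigma_s$ is concave in $m_s$ and increases strictly from $0$ to the limit $\bar\sigma$.*

*Proof.* The shares lie in $[0,\bar\sigma]$, by (5) and (6). If $\max_tm_t\le M/34$, then $\sum_s\sigma_s\le\sum_sP_s=1$. Otherwise a user with a largest charge has $Q_s>1/34$, by Lemma 1, and then (6) and (7) give $\sum_s\sigma_s\le1+\epsilon-8\epsilon<1$. A sole payer has $Q_s=1$, and so receives $\bar\sigma$.

The function $F_s$ can be discontinuous only at $s$-balanced points with $m_s=M_{-s}/32$. At such a point $m_s$ is a largest charge, so $Q_s\ge1/33$. By (7), $\sigma_s=G_s$ in a neighbourhood of the point. This proves continuity.

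Fix the other charges, with $M_{-s}>0$. If one of them exceeds $M_{-s}/32$, then $\sigma_s=\min\{Q_s,G_s\}$, which is concave. Otherwise $\sigma_s$ is the minimum of two concave functions on $[0,M_{-s}/32]$, and equals $G_s$ on an open interval containing $[M_{-s}/32,\infty)$. These intervals overlap, so $\sigma_s$ is again concave. It starts at zero and eventually equals $G_s$, which increases strictly to $\bar\sigma$. Hence it is strictly increasing throughout. $\square$

Call $\pi_s$ a *marginal price* for user $s$ if $1/\pi_s$ lies between the right and left derivatives of $\sigma_s$ in $m_s$. When $m_s=0$ we require $1/\pi_s$ to equal the right derivative.

**Lemma 4** *Suppose at least two charges are positive, and let $\pi_s$, $s\in S$, be marginal prices. Let $z\ge0$ satisfy $\sum_sz_s\le1$, and suppose that either $\sum_sz_s\le4/5$ or $\max_sz_s\le1/40$. Then*

$$\sum_s\pi_s(\sigma_s-z_s)\ge0. \tag{9}$$

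*If equality holds, then for every $s$ the vector $m$ is $s$-balanced, $\sigma_s=P_s$ and $\pi_s=1/\phi$.*

*Proof.* Say that user $s$ has type $F$ if $\sigma_s=F_s$ and $\pi_s=1/F_s'$, and type $G$ if $\sigma_s=G_s$ and $\pi_s=1/G_s'$. If $\sigma_s=F_s$ then $Q_s<1/34$, by (7), so $m$ is away from the jump of $F_s$. The derivative $F_s'$ then exists, and $|F_s'-Q_s'|\le\epsilon Q_s'$.

Every vector of marginal prices is a convex combination of vectors in which each user has one of the two types. As (9) is linear in $\pi$, it is enough to prove both assertions for such vectors. Let user $1$ have a largest charge.

Suppose first that $\sum_sz_s\le4/5$. For either type,

$$\pi_s\sigma_s\ge(1-2\epsilon)\frac{Q_s}{Q_s'},\qquad\pi_s\le\frac1{(1-\gamma)Q_s'}\le\frac1{(1-\gamma)Q_1'} .$$

By Lemma 1,

$$\sum_s\frac{Q_s}{Q_s'}=\frac{1-(1-Q_1)\delta_1}{Q_1'}\ge\frac{0.814}{Q_1'} .$$

Since $0.814(1-2\epsilon)>0.8/0.99$, inequality (9) holds strictly.

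Suppose next that $\max_sz_s\le1/40$ and that every user has type $F$. Then $m_1/M\le Q_1<1/34$. By (8) and Lemma 2, $\sigma_s=P_s$ and $\pi_s=1/\phi$ for all $s$. The sum in (9) is $(1-\sum_sz_s)/\phi\ge0$.

There remains the case where $\max_sz_s\le1/40$ and some user has type $G$. A user of type $F$ has $Q_s<1/34$, and hence $\delta_s\le e^{-33}$ by Lemma 1. For this user $1-\epsilon\le\bar\phi\pi_s\le1+2\epsilon$, and so

$$\bar\phi\pi_s(\sigma_s-z_s)\ge Q_s-z_s-2\epsilon(Q_s+z_s).$$

A user of type $G$ has $G_s\le(1+\epsilon)Q_s$. This forces $Q_s>1/40$, and therefore $\sigma_s>1/40\ge z_s$. Since $\bar\phi\pi_s\ge1/(1-\gamma)$,

$$\bar\phi\pi_s(\sigma_s-z_s)\ge Q_s-z_s+\frac{\gamma}{1-\gamma}\Big(\frac1{36}-z_s\Big)\ge Q_s-z_s+13\epsilon .$$

Summing over users gives

$$\bar\phi\sum_s\pi_s(\sigma_s-z_s)\ge1-\sum_sz_s-4\epsilon+13\epsilon>0.\qquad\square$$

## 5 Equilibrium and the system optimum

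We return to the network of Section 2.

**Theorem 1** *Let every resource be divided by the rule (5). Then an equilibrium exists. The rates $x$ at any equilibrium satisfy*

$$\sum_sU_s(x_s)\ge\sum_sU_s(x_s^*) \tag{10}$$

*whenever $x^*=Hy^*$ for a dispersed flow pattern $y^*$. Further:*

*(i) If SYSTEM$(U,H,A,C)$ has a dispersed optimal flow pattern, then $x$ solves SYSTEM$(U,H,A,C)$, and so is uniquely determined.*

*(ii) Under the same condition there are prices $\mu_j\ge0$, zero at resources that are not full, with the following property. If $\lambda_s=\min_{r\in s}\sum_{j\in r}\mu_j$, then $x_s$ maximizes $U_s(\xi)-\lambda_s\xi$ over $\xi\ge0$, and*

$$0.94\,\lambda_sx_s\le\sum_jm_{sj}\le\lambda_sx_s .$$

*(iii) In all cases $\sum_sU_s(x_s)$ is at least $4/5$ of the optimal value.*

*Proof.* We obtain existence by perturbation and efficiency by linearization, following the approach of [3].

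Choose $K>1+\max_sV_s(1,\dots,1)$, and for $0<\eta<1$ restrict all charges to $[\eta,K]$. By Lemma 3 each payoff is continuous, and concave in the user's own charges. A game with these properties and compact convex strategy sets has an equilibrium [8, Theorem 1]. Let $\eta\to0$ along a sequence on which the equilibrium charges and shares converge, to $m$ and $z$ say, and set $q=z$. Then $(m,q)$ produces the shares $z$ in the original game. This follows from continuity where $m_j\ne0$, and from $\sum_sz_{sj}\le1$ where $m_j=0$.

Consider a deviation by user $s$ from $(m,q)$, with charges $\hat m_{sj}$ and resulting shares $\hat z_{sj}$. We may assume that every $\hat m_{sj}\le K-1$, since otherwise paying nothing is a better deviation. Fix $0<\tau<1$. The charges $\hat m_{sj}+\tau$ are allowed in the restricted game once $\eta<\tau$. As $\eta\to0$, the share they obtain at $j$ tends to a limit of at least $\hat z_{sj}$. Indeed, if another user pays at $j$ under $m$ this follows from monotonicity, and if not the limit is $\bar\sigma$. Hence

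$$V_s(z_s)-\sum_jm_{sj}\ge V_s(\hat z_s)-\sum_j\hat m_{sj}-\tau|J| .$$

Letting $\tau\to0$ shows that $(m,q)$ is an equilibrium.

Now take any equilibrium. Call resource $j$ *free* if $m_j=0$, and *paid* otherwise. A paid resource has at least two payers, since a sole payer could halve its charge and keep its share.

Fix a user $s$. At a paid resource let $c_j$, on $[0,\bar\sigma)$, be the inverse of the map from that user's charge to its share. At a free resource let $c_j=0$ on $[0,\bar\sigma]$. In both cases set $c_j=\infty$ elsewhere. These functions are convex, by Lemma 3. An arbitrarily small charge buys the share $\bar\sigma$ of a free resource, so $z_s$ maximizes $V_s(w)-\sum_jc_j(w_j)$.

The domains of the two terms have a common interior point. By the sum rule for subdifferentials [7, Theorem 23.8], there is a supergradient $(\pi_{sj},j\in J)$ of $V_s$ at $z_s$ with $\pi_{sj}\in\partial c_j(z_{sj})$ for each $j$. There are three cases.

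- If $j$ is free, then $\pi_{sj}(w_j-z_{sj})\le0$ for $w_j\in[0,\bar\sigma]$.
- If $j$ is paid and $m_{sj}>0$, then $\pi_{sj}$ is a marginal price.
- If $j$ is paid and $m_{sj}=0$, then $\pi_{sj}$ is at most the marginal price. We raise it to that price, which preserves the supergradient inequality because $z_{sj}=0$.

Consequently

$$V_s(w)\le V_s(z_s)+\sum_{j\text{ paid}}\pi_{sj}(w_j-z_{sj}) \tag{11}$$

for all $w\ge0$ with $w_j\le\bar\sigma$ at the free resources.

Let $y^*$ be dispersed, and let $z_{sj}^*$ be the fraction of resource $j$ used by $s$ under $y^*$. Then $z^*_{sj}\le4/5<\bar\sigma$. By (11) and Lemma 4,

$$\sum_sU_s(x_s^*)\le\sum_sV_s(z_s^*)\le\sum_sU_s(x_s)-\sum_{j\text{ paid}}\sum_s\pi_{sj}(z_{sj}-z_{sj}^*)\le\sum_sU_s(x_s). \tag{12}$$

This is (10). Part (i) follows because $x$ is feasible. For part (iii), multiply an optimal flow pattern by $4/5$. The result is dispersed, and concavity gives $U_s(4\xi/5)\ge4U_s(\xi)/5$.

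For part (ii), take $y^*$ dispersed and optimal, so that equality holds throughout (12). By Lemma 4, at each paid resource $z_{sj}=P_s(m_j)$ and $\pi_{sj}=1/\phi(m_j)$ for all $s$. Put $\mu_j=1/(C_j\phi(m_j))$ at paid resources and $\mu_j=0$ at free ones.

By (11), $z_s$ maximizes the concave function

$$L_s(w)=V_s(w)-\sum_j\mu_jC_jw_j$$

over $w\ge0$, subject to $w_j\le\bar\sigma$ at the free resources. Equality in (12) shows that $z_s^*$ does so too. The extra constraints are slack at $z_s^*$, so both points maximize $L_s$ over the whole orthant.

At prices $\mu$, the cheapest capacity that carries a rate $\xi$ costs $\lambda_s\xi$. Hence $x_s$ maximizes $U_s(\xi)-\lambda_s\xi$, and

$$\sum_j\mu_jC_jz_{sj}=\lambda_sx_s. \tag{13}$$

In particular each user fills its share of every paid resource. These shares sum to one by Lemma 2, so paid resources are full.

Finally, at a paid resource $z_{sj}$ is the integral of $P_s'$ over own charges from $0$ to $m_{sj}$. By Lemma 2 the integrand decreases to $\phi(m_j)$, and the ratio of its last value to its first is at least $0.941(1-\epsilon)/(1+\epsilon)>0.94$. Thus

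$$0.94\,\mu_jC_jz_{sj}\le m_{sj}\le\mu_jC_jz_{sj}.$$

Summing over $j$ and using (13) completes the proof. $\square$

For differentiable utilities $\lambda_sx_s=x_sU_s'(x_s)$, which is the charge of user $s$ in Theorem 2 of [5]. Under the condition of part (i), strategic users therefore receive exactly the rates of that theorem, and none pays more. With a single resource and at least two users, the resource is never free at equilibrium, since some user could buy a larger share at negligible cost. Requests then play no part, and each user chooses one number, as in [5].

## 6 Concluding remarks

When users set their own charges, the loss caused by anticipating prices can be removed entirely once optimal shares of heavily loaded resources are at most $1/40$. The rule needs no knowledge of the utilities or the topology, nor of whether this condition holds.

Neither constant is claimed to be best possible. Section 3 gives an obstruction to share bounds above $1/2$, and it would be interesting to locate the true threshold. The numerical results of [9] suggest that the unconditional guarantee of $4/5$ could also be raised.

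On a general network our users itemize their charges, as in [3], whereas in [5] each names only a total. We have not shown that a total alone is enough for strategic users. Nor have we treated randomized equilibria, or the convergence of adjustment processes to equilibrium.
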